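# Subspace Methods of Yuan–Stoer Type with Wolfe or Exact Line Search Cannot Attain the Accelerated Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nonlinear conjugate gradient methods and the subspace method of Yuan and Stoer take each step in the plane spanned by the current gradient and the previous step. We prove that, under the usual step conditions, no choice of points in this plane attains Nesterov's $O(\sqrt\kappa)$ complexity. For every large $\kappa$ we construct one strongly convex function, with Lipschitz gradient and condition number at most $\kappa$, and one starting point. From that point every such sequence needs more than $\kappa^{0.5001}$ iterations to remove more than a fifth of the initial gap. We assume that every step is a Wolfe step or an exact line search step, or else that every step gains a fixed fraction of the decrease guaranteed by a gradient step. The coefficients may have any sign and may be chosen with full knowledge of the function.

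**Key words:** *subspace method, nonlinear conjugate gradient method, Wolfe conditions, lower complexity bound*

**Mathematics Subject Classification:** *90C25, 90C60, 65K05*

## 1 Introduction

Many methods for large scale optimization move in the plane spanned by the current gradient and the previous step. The nonlinear conjugate gradient methods do so [5]. Yuan and Stoer [14] proposed to choose the direction by minimizing a model on this plane, and Wei [13] carried their method to Riemannian manifolds and proved linear convergence under strong Wolfe conditions. The hope behind these methods is that a good choice within the plane preserves the speed of the linear conjugate gradient method. That would mean $O(\sqrt\kappa\log(1/\epsilon))$ iterations at condition number $\kappa$, which Nesterov's method attains on all smooth strongly convex functions [11].

Negative results are known for particular choices. Worst-case limitations of classical formulas go back to Nemirovsky and Yudin [10], and Das Gupta, Freund, Sun and Taylor [1] analyze the Polak–Ribière–Polyak and Fletcher–Reeves methods. The closest result is due to Kuruzov, Dorofeev and Gasnikov [7], who show that exact minimization over the plane can need $\Omega(\kappa\log(1/\epsilon))$ iterations. For coefficients fixed in advance, acceleration is excluded in [2] for constant heavy-ball parameters and in [9] for predetermined schedules; see [6, 8] for the gradient method. These results leave room for a better adaptive rule. Such a rule may use negative coefficients, as the Hestenes–Stiefel and Yuan–Stoer formulas do.

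In this paper we exclude all rules at once, under Wolfe or exact line search, or under a sufficient decrease condition. On a single function of at most $\kappa^{3/2}$ variables, every such sequence needs more than $\kappa^{0.5001}$ iterations to reduce the gap below $4/5$ of its initial value (Theorem 4.7). The exponent is much smaller than those known for particular methods. It is enough to rule out every bound $\sqrt\kappa\,\mathrm{polylog}(\kappa/\epsilon)$. The obstruction lies in the plane itself: exact minimization over the gradient and a suitable averaged vector is accelerated [7, Lemma 3.3], and its steps satisfy our step conditions.

Three ingredients of the proof have antecedents. One-sided penalties are used against long steps in [8, 12]. Extrapolation from Chebyshev points is classical. So is the conservation of angular momentum by two-step recursions with a central force [4]. We combine them in a function whose terms are switched on by its own value.

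Section 2 contains definitions and elementary facts. Section 3 describes the class of methods and constructs the function. The lower bound is proved in Section 4, and Section 5 discusses its limits.

## 2 Notations, Definitions and Preliminary Results

All spaces are finite dimensional and Euclidean. We write $a_+=\max\{a,0\}$, and $\xi\wedge\xi'=\xi_1\xi_2'-\xi_2\xi_1'$ in $\mathbb R^2$. The class $\mathcal F_{\mu,L}$ consists of the $\mu$-strongly convex functions with $L$-Lipschitz gradient, and $\kappa=L/\mu$. The minimum value is $f^*$. For $f\in\mathcal F_{\mu,L}$ we have [11, Theorem 2.1.5]

$$D(x',x):=f(x')-f(x)-\langle\nabla f(x),x'-x\rangle\ge\frac1{2L}\|\nabla f(x')-\nabla f(x)\|^2.\tag{2.1}$$

For an infinite sequence $\{x_k\}$ put
$$g_k=\nabla f(x_k),\quad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k,\quad \delta_k=f(x_k)-f(x_{k+1}).$$

### 2.1 Step conditions

Fix $0<b_1<b_2<1$ and $b_3>0$. We consider the Wolfe conditions, exact line search, and sufficient decrease:

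$$f(x_{k+1})\le f(x_k)+b_1\langle g_k,s_k\rangle,\qquad\langle g_{k+1},s_k\rangle\ge b_2\langle g_k,s_k\rangle,\tag{W}$$
$$\langle g_{k+1},s_k\rangle=0,\tag{E}$$
$$\delta_k\ge b_3\|g_k\|^2/L.\tag{G}$$

The strong Wolfe conditions imply (W).

**Definition 2.1.** A sequence is *admissible* if each step satisfies (W) or (E), or if all steps satisfy (G).

The constants in $\lesssim$ and $O(\cdot)$ depend at most on $b_1,b_2,b_3$.

**Lemma 2.2.** *An admissible sequence satisfies $\delta_k\ge0$ and*
$$\|y_k\|^2\lesssim L(\delta_k+\delta_{k+1}).\tag{2.2}$$
*A step with (W) or (E) satisfies $\|y_k\|^2\lesssim L\delta_k$ and*
$$\min\{D(x_{k+1},x_k),D(x_k,x_{k+1})\}\lesssim\delta_k,\tag{2.3}$$
$$|\langle g_k,s_k\rangle|+|\langle g_{k+1},s_k\rangle|\lesssim\langle y_k,s_k\rangle.\tag{2.4}$$

*Proof.* Under (W), convexity gives $\langle g_k,s_k\rangle\le-\delta_k\le b_1\langle g_k,s_k\rangle$. Hence $\langle g_k,s_k\rangle\le0$, $D(x_{k+1},x_k)\le\delta_k/b_1$ and $\langle y_k,s_k\rangle\ge(1-b_2)|\langle g_k,s_k\rangle|$. Under (E), $D(x_k,x_{k+1})=\delta_k$ and $\langle y_k,s_k\rangle=|\langle g_k,s_k\rangle|$. In both cases (2.1) bounds $y_k$. Under (G), use $\|y_k\|^2\le2\|g_k\|^2+2\|g_{k+1}\|^2$. □

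### 2.2 Auxiliary functions

For a closed convex set $B$ let $\psi_B(u)=\max_{p\in B}\{\langle p,u\rangle-\frac12\|p\|^2\}$. Its gradient is the projection onto $B$. If $\Pi,\Pi'$ are the projections of $u,u'$, substitution gives

$$\psi_B(u')-\psi_B(u)-\langle\Pi,u'-u\rangle=\tfrac12\|\Pi'-\Pi\|^2+\langle\Pi'-\Pi,u'-\Pi'\rangle,\tag{2.5}$$

and the last term is nonnegative. The half-line $[0,\infty)$ gives $\frac12u_+^2$. The ball of radius $c$ gives the Huber function $H_c(u)$, equal to $\frac12\|u\|^2$ for $\|u\|\le c$ and to $c\|u\|-\frac12c^2$ otherwise.

For $v\in\mathbb R^{d}$ define
$$\Theta(v)=\max_{\omega\in[0,1]^d}\Big\{\langle\omega,v\rangle-\tfrac12\|\omega\|^2-\tfrac12\Omega^2\Big\},\qquad\Omega=\sum_j\omega_j.$$
This function is convex, nonnegative and nondecreasing in each variable. It vanishes for $v\le0$, and $\Theta(v)\ge v_j-1$. Its gradient is the unique maximizer, which is characterized by
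$$\omega_j=\min\{1,(v_j-\Omega)_+\}\quad\text{for all }j.\tag{2.6}$$
If $v'=v+a(1,\dots,1)+u$, adding the two optimality conditions and using the Cauchy–Schwarz inequality gives
$$\|\omega'-\omega\|^2+(\Omega'-\Omega)^2\le\|u\|^2+a^2.\tag{2.7}$$

**Lemma 2.3.** *Let $n\ge2$. There are nodes $\lambda_0,\dots,\lambda_n\in[n^{-2},1]$, an inner product $\sum_l\pi_lw_lw_l'$ on $\mathbb R^{n+1}$ with $\pi_l>0$ and $\sum\pi_l=1$, a unit vector $v$, and a number $c\ge1/(9n)$ such that*
$$\big\langle v,\big(\sqrt{\lambda_l}\,Q(\lambda_l)\big)_l\big\rangle=c\,Q(0)$$
*for every polynomial $Q$ of degree at most $n$.*

*Proof.* Take the extreme points of the Chebyshev polynomial of degree $n$ on $[n^{-2},1]$. Lagrange interpolation gives $Q(0)=\sum c_lQ(\lambda_l)$, where the $c_l$ are nonzero and alternate in sign. Applying this to the Chebyshev polynomial gives $C:=\sum|c_l|\le(\frac{n+1}{n-1})^n\le9$. Put $\pi_l=|c_l|/C$. The vector with entries $\operatorname{sign}(c_l)/(n\sqrt{\lambda_l})$ has norm at most one and satisfies the identity with $c=1/(Cn)$. Normalize it. □

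## 3 Subspace Methods and a Difficult Function

### 3.1 Yuan and Stoer's subspace

**Definition 3.1.** A *subspace sequence* is a sequence such that, with $s_{-1}=0$,
$$s_k=\beta_ks_{k-1}-\alpha_kg_k\qquad\text{for some }\alpha_k,\beta_k\in\mathbb R.\tag{3.1}$$

Nothing is assumed about the signs or sizes of the coefficients, or about how they are found. Admissible subspace sequences include those of every two-term conjugate gradient formula with nonzero Wolfe or exact steps, and those of exact minimization over the plane. They also include those of the algorithm in [13], for any choice of its parameter $\rho_k$, when the manifold is a Euclidean space with its usual retraction and transport.

### 3.2 Construction of the function

Let $q$ be a large integer. The symbol $o(\cdot)$ refers to $q\to\infty$, and all constants in this section are absolute. Put

$$R=q^{6000},\quad T=q\sqrt R,\quad r=q^{26},\quad n=q^{-22}\sqrt R,\quad M=q^{-34}R,$$
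$$\vartheta=q^{-29},\quad E=\vartheta^2R,\quad\eta=q^{-59},\quad\varphi=q^{-39}R^{5/12},\quad\zeta=E/\varphi.$$

Note that $\varphi\le\sqrt E$. The condition number will be of order $R$, and $T$ will be the lower bound.

Let $V$ be a Euclidean space with a unit vector $v$. A *bank of size $m$* consists of $2m$ *cells* $(w,t)\in V\times\mathbb R$, indexed by $\varrho\in\{1,\dots,m\}$ and $\varepsilon=\pm1$. Its squared norm is the average of $\|w\|^2+t^2$ over the cells, and gradients refer to this norm. Its *wall function* is the average of the terms
$$\tfrac12\big(\varepsilon\langle v,w\rangle-t\big)_+^2.$$
The cell $(\varrho,\varepsilon)$ starts at $(w,t)=(0,\varrho)$. A *scalar* bank has $V=\mathbb R$ and $v=1$.

Our space is the orthogonal sum of a scalar bank of size $R$, called the *main bank*, and of three blocks for each $i=0,\dots,r-1$:

1. a *rotor* $\xi_i\in\mathbb R^2$, starting at $(0,\zeta)$;
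2. a scalar bank of size $\eta R$;
3. a *vector bank* of size $M$, with $V=\mathbb R^{n+1}$ and $v$ as in Lemma 2.3.

This defines the starting point $x_0$, and $\|x_0\|\lesssim R$. The dimension is at most $R^{3/2}$.

Let $W$ be the sum of all wall functions. Let $\bar w$ and $\bar w_i$ be the averages of $w$ over the main bank and the $i$th scalar bank. Let $u_i$ be the array of the numbers $\sqrt{\lambda_l}\,w_l$ over all cells of the $i$th vector bank, with the averaged norm. The array $\mathbf 1$ of ones has norm one. Define

$$\Lambda_i=\eta\bar w_i+\frac\zeta R\,\xi_{i,1},\qquad\Phi(x)=\frac{\|x\|^2-\|x_0\|^2}{2R}+W(x)-\bar w-\sum_i\Lambda_i,$$
$$G_i=\Lambda_i+H_{2\sqrt E}(u_i)-\sqrt E\,\langle u_i,\mathbf 1\rangle,\qquad G_i'=H_\varphi(\xi_i).$$

Let $\chi(\tau)$ equal $-R/2$ for $\tau\le-R$, $\tau+\tau^2/(2R)$ for $-R\le\tau\le0$, and $\tau$ for $\tau\ge0$. With $\nu=\chi(\tau)/(\vartheta R)$ put

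$$v_i=\nu-(q^3-2)i-3+\frac{G_i}E,\qquad v_i'=\nu-(q^3-2)i-9+\frac{G_i'}E,$$
$$\Psi(x,\tau)=\Phi(x)+E\,\Theta(v_0,v_0',\dots,v_{r-1},v_{r-1}').$$

We call the components $\omega_i,\omega_i'$ of $\nabla\Theta$ the *weights*. Finally, $f$ is defined by the equation
$$f(x)=\Psi\big(x,-f(x)\big).\tag{3.2}$$

As $f$ decreases, the weights switch from 0 to 1 in order, and this divides a run into stages. In a stage with few iterations, the vector bank shows that progress must come from momentum gathered earlier. The rotor stores that momentum as angular momentum, which forces a large gradient. With a large gradient, a line search method cannot turn quickly enough to clear the walls.

**Lemma 3.2.** *Equation (3.2) defines a function $f\in\mathcal F_{1/(2R),L_0}$, where $L_0$ is an absolute constant. It satisfies $f(x_0)=0$, $-O(R)\le f^*\le-R/5$, and*
$$\nabla f(x)=\sigma(x)\,\nabla_x\Psi(x,-f(x)),\qquad\tfrac12\le\sigma(x)\le1.\tag{3.3}$$
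*On the set $\{f\le0\}$ we have*
$$W\lesssim R,\qquad|\Lambda_i|\le E/2,\qquad-E\le G_i\lesssim R,\qquad0\le G_i'\lesssim R.\tag{3.4}$$

*Proof.* The function $\Psi$ is jointly convex and continuously differentiable, and $0\le\Psi_\tau=\vartheta\chi'\Omega\le2q^{-3}$. Hence (3.2) has a unique solution, and (3.3) holds with $\sigma=1/(1+\Psi_\tau)$. At $(x_0,0)$ all arguments of $\Theta$ are negative, so $f(x_0)=0$.

By (3.2) and (3.3), $D(x',x)$ is $\sigma(x)$ times the corresponding divergence of $\Psi$ between $(x',-f(x'))$ and $(x,-f(x))$. It is therefore at least $\|x'-x\|^2/(4R)$, which proves strong convexity.

We have $f\ge\Phi$, and the linear part of $\Phi$ has norm $O(1)$. Thus $\Phi\ge-O(R)$, and on $\{f\le2R\}$ we get $\|x\|\lesssim R$ and $W\lesssim R$. There $|\Lambda_i|\lesssim\eta R+\zeta=o(E)$, and $G_i\ge\Lambda_i-E/2$. The upper bounds on $G_i,G_i'$ in (3.4) follow from $E\Theta=f-\Phi\lesssim R$, $\Theta(v)\ge v_j-1$ and $Eq^3r\le R$.

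We turn to smoothness. We have
$$\nabla_x\Psi=\nabla\Phi+\sum_i(\omega_i\nabla G_i+\omega_i'\nabla G_i').\tag{3.5}$$
The gradients of $\Phi,G_i,G_i'$ are $O(1)$-Lipschitz. Those of $G_i,G_i'$ have norm $O(\sqrt E)$ and lie in the blocks of index $i$. Since $\|\nabla W\|^2\le4W$ and $rE\le R$, we get $\|\nabla_x\Psi\|\lesssim\sqrt R$ on the convex set $\{f<2R\}$.

Take two points of this set at distance $d$. Their values of $f$ differ by $O(d\sqrt R)$. Their values of $\nu$, and their vectors $(G_i/E,G_i'/E)_i$, differ by $O(d/\sqrt E)$. By (2.7), so do their weight vectors and their values of $\Omega$. Hence $\nabla_x\Psi$ changes by $O(d)$ and $\Psi_\tau$ by $O(d/\sqrt R)$, so $\nabla f$ changes by $O(d)$. On $\{f>R\}$ the same conclusion holds, because $\nu$ is constant and $\sigma=1$. These two open sets cover the space, so $\nabla f$ is $O(1)$-Lipschitz.

Finally, obtain $\bar x$ from $x_0$ by setting $w=R$ in the main cells with $\varepsilon=-1$. Then $\Psi(\bar x,0)=-R/4$, so $\Psi(\bar x,R/5)\le-R/5$. This gives $f(\bar x)\le-R/5$. □

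## 4 Complexity Analysis

Throughout this section $\{x_k\}$ is an admissible subspace sequence for $f$ that starts at $x_0$. Put $\tau_k=-f(x_k)$ and $\sigma_k=\sigma(x_k)$. The sequence $\tau_k$ is nondecreasing, and (2.2) gives
$$\|y_k\|^2\lesssim\tau_{k+2}-\tau_k,\qquad\sum_k\|y_k\|^2\lesssim R.\tag{4.1}$$

We say that a sequence $X_k$ is *driven by the forces* $F_k$ if
$$X_{k+1}-X_k=\beta_k(X_k-X_{k-1})-\alpha_k\sigma_kF_k,\qquad X_{-1}=X_0.$$
Each component of $x_k$ is driven by the corresponding component of (3.5).

Let the *clock* $z_k$ start at 0 and be driven by $z_k/R-1$. Then $h_k=1-z_k/R$ starts at 1 and is driven by $h_k/R$.

For a fixed $i$, let $\omega_{i,k}$ be the value of $\omega_i$ at $x_k$, and let $c_k$ be a scalar with $\nabla H_{2\sqrt E}(u_i)=c_ku_i$ at $x_k$. We use three more sequences starting at 0, whose dependence on $i$ we suppress:

- $z_k^-$ is driven by $z_k^-/R-(1-\omega_{i,k})$;
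- $z_k^+$ is driven by $z_k^+/R-\omega_{i,k}$;
- the polynomial $Q_k(\lambda)$ is driven by $(1/R+\omega_{i,k}c_k\lambda)Q_k(\lambda)-\omega_{i,k}$.

Thus $z_k=z_k^-+z_k^+$ and $Q_k(0)=z_k^+$.

A cell is *untouched at $k$* if its wall term vanishes at $x_0,\dots,x_{k-1}$. By (3.5), such a cell has $t=\varrho h_k$ at $x_k$. Its $w$ equals
$$z_k,\qquad\eta z_k^-,\qquad\text{or}\qquad\big(\sqrt{E\lambda_l}\,Q_k(\lambda_l)\big)_l\tag{4.2}$$
in the main bank, the $i$th scalar bank, or the $i$th vector bank, respectively.

Let $k_*\le\infty$ be the first index with $|z_k|\ge R/100$. For $k<k_*$ we have $0.99\le h_k\le1.01$, and a hat denotes division by $h_k$.

The first lemma says that the walls limit the speed at which a bank enters new territory.

**Lemma 4.1.** *For a bank of size $m$, let $U_k=\langle v,w\rangle$ with $w$ from (4.2). Fix a sign $\varepsilon$ and put $Y_k=\min\{m,\max_{j\le k}\varepsilon\hat U_j\}$. For every finite set $I$ of indices $k$ with $k+1<k_*$,*
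$$\sum_{k\in I}(Y_{k+1}-Y_k)\lesssim|I|+\Big(m|I|^2\sum_{k\in I}\|y_k\|^2\Big)^{1/3}.$$

*Proof.* Suppose $Y_{k+1}>Y_k$. Every cell $(\varrho,\varepsilon)$ with $Y_k\le\varrho\le Y_{k+1}$ is untouched at $k+1$. The $t$-component of its gradient is $\sigma_k\varrho h_k/R=O(1)$ at $x_k$. At $x_{k+1}$ it is at most $O(1)-0.49(Y_{k+1}-\varrho)$. Averaging the squared differences over the bank gives $Y_{k+1}-Y_k\lesssim1+(m\|y_k\|^2)^{1/3}$. Now apply Hölder's inequality. □

**Lemma 4.2.** *We have $\tau_k\le R/25$ for $k<k_*$. If $k_*<\infty$, let $\varepsilon_*$ be the sign of $z_{k_*}$ and put $Z_k=\max_{j\le k}\varepsilon_*\hat z_j$. Then $Z_{k_*-1}\ge R/300$.*

*Proof.* Let $k<k_*$. We bound $\Phi(x_0)-\Phi(x_k)$, which is at least $\tau_k$. The blocks outside the main bank contribute $O(r(M^2+\eta^2R^2+\zeta^2)/R)=o(R)$. In any main cell, $(w^2+t^2)/(2R)-w$ has decreased by at most $R$. In an untouched one it has decreased by at most $2|z_k|\le R/50$. All main cells with $\varrho\ge R/99$ are untouched. Hence $\tau_k\le R/99+R/50+o(R)\le R/25$.

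A main cell $(\varrho,\varepsilon_*)$ with $Z_{k_*-1}\le\varrho\le R/200$ is untouched at $k_*$, where it has $\varepsilon_*w-t\ge R/300$. Since $W\lesssim R$, there are only $O(1)$ such cells. □

Our aim is to prove $k_*>T$. **Until the end of Lemma 4.6 we assume that $k_*\le T$.**

An index $k<k_*$ belongs to *stage* $i$ if $iR/r\le\tau_k<(i+1)R/r$. Its *phase* is $\tilde\nu_k=\tau_k/(\vartheta R)-q^3i\in[0,q^3)$. The indices of a stage are consecutive. A stage is *short* if it has at most $n$ indices.

**Lemma 4.3.** *Let $k$ belong to stage $i$. At $x_k$ the following hold.*

1. *$\omega_j=\omega_j'=1$ for $j<i$, and $\omega_j=\omega_j'=0$ for $j>i$.*
2. *$\omega_i=1$ if $\tilde\nu_k\ge7$, and $\omega_i'=1$ if $\tilde\nu_k\ge12$.*
3. *$\omega_i'=0$ if $\tilde\nu_k<7$ and $\|\xi_i\|\le2\zeta$.*

*Proof.* We use induction on $k$. For $j>i$, the weights of index $j$ have vanished so far. Hence $u_j=0$ and $\xi_j=\zeta(z_k/R,h_k)$, so that $G_j\le E$ and $G_j'\le2E$.

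Fix the weights of index $j\ne i$ as in assertion 1, and maximize over the remaining two in the definition of $\Theta$. Then $2i\le\Omega\le2i+2$, and
$$v_j-\Omega=\tilde\nu_k+(q^3-2)(i-j)-(\Omega-2i)-3+G_j/E.$$
The same formula holds for $v_j'-\Omega$, with $9$ and $G_j'$ in place of $3$ and $G_j$. By (3.4), both numbers exceed 1 for $j<i$. Both are negative for $j>i$. Thus (2.6) holds and we have found the maximizer. For $j=i$, the same formulas give assertions 2 and 3. □

The next lemma shows that forces applied during a short stage hardly move the clock.

**Lemma 4.4.** *If stage $i$ is short and $k''$ is its last index, then $|\hat z_k^+|\lesssim R/(qr)$ for all $k<k''$.*

*Proof.* Let $k'$ be the first index of the stage. By Lemma 4.3, $Q_k=0$ for $k\le k'$, so $\deg Q_k\le n$ for $k\le k''$. By (4.1), the steps $k',\dots,k''-2$ have $\sum\|y_k\|^2\lesssim R/r$. Since $M^2=q^2n^2R/r$, Lemma 4.1 for the vector bank gives $Y_{k''-1}\lesssim n+q^{-2/3}M=o(M)$ for both signs. Hence $|\hat U_k|\le M$ for $k<k''$. Lemma 2.3 now gives $|\hat z_k^+|\le9nM/\sqrt E=9R/(qr)$. □

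Call step $k$ *regular* if $k$ and $k+2$ belong to the same short stage and $\tilde\nu_k\ge12$. The regular steps of a stage are consecutive. For such a step, using the sequence $z^-$ of its stage, put
$$P_k=\max_{j\le k}\varepsilon_*\hat z_j^-,\qquad d_k=P_{k+1}-P_k.$$
By Lemma 4.4, $|\hat z_j^-|\le R/50$ for $j\le k+1$. Lemma 4.1 for the scalar bank therefore gives
$$d_k\lesssim\eta^{-1}+\big(\eta^{-2}R\|y_k\|^2\big)^{1/3}.\tag{4.3}$$
Call a regular step *steep* if $\max\{\|g_k\|,\|g_{k+1}\|\}\ge\varphi/2$.

**Lemma 4.5.** *The sum of $d_k$ over the steep steps is at least $R/400$.*

*Proof.* Consider first the steps with $k+1<k_*$ that are not regular. At most $4r$ of them have $k+2$ outside the stage of $k$, or have $\tilde\nu_k<12\le\tilde\nu_{k+2}$. For each of the others, $[\tau_k,\tau_{k+2}]$ lies in the range of a stage that is not short, or in the first $12\vartheta R$ of the range of a stage. There are at most $T/n=r/q^3$ stages that are not short. By (4.1), these other steps have $\sum\|y_k\|^2\lesssim R/q^3$.

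Lemma 4.1 for the main bank now bounds the growth of $Z$ over all nonregular steps by
$$O\big(T+(R^2r^2)^{1/3}+(R^2T^2/q^3)^{1/3}\big)=o(R).$$
Over the regular steps of one stage, $Z$ and $P$ differ by $O(R/(qr))$, by Lemma 4.4. With Lemma 4.2 we obtain
$$\sum_{k\text{ regular}}d_k\ge R/300-o(R).\tag{4.4}$$

Now fix a stage $i$ that has a regular step, and write $\xi^k$ for its rotor at $x_k$. The rotor is driven by
$$\xi^k/R-(\zeta/R)(1-\omega_{i,k})(1,0)+\omega_{i,k}'\nabla H_\varphi(\xi^k).$$
The sequence $\bar\xi^k=\zeta(z_k^-/R,h_k)$ obeys the same law without the last term, and $\|\bar\xi^k\|\le2\zeta$ before the last index of the stage. By Lemma 4.3 and induction, $\xi^k=\bar\xi^k$ up to and including the first index of the stage with phase at least 7.

From that index on $\omega_{i,k}=1$, so each of the two sequences is driven by a force parallel to its position. Such a sequence satisfies $X_k\wedge X_{k+1}=\beta_kX_{k-1}\wedge X_k$, whatever $\alpha_k$ is. Hence at every regular step
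$$\xi^k\wedge\xi^{k+1}=\bar\xi^k\wedge\bar\xi^{k+1}=-\frac{\zeta^2}Rh_kh_{k+1}\big(\hat z_{k+1}^--\hat z_k^-\big).\tag{4.5}$$

At both ends of a regular step, the rotor component of the gradient is $\sigma(\xi/R+\nabla H_\varphi(\xi))$. If the step is not steep, this forces $\|\xi\|<\varphi$, and the component equals $\sigma(1+1/R)\xi$. Therefore $|\xi^k\wedge\xi^{k+1}|\lesssim\varphi\|y_k\|$. By (4.5) and (4.1), the sum of $d_k$ over these steps is at most a constant times
$$\frac{R\varphi}{\zeta^2}\sum_{k<T}\|y_k\|\lesssim\frac{R\varphi^3}{E^2}\sqrt{TR}=\frac R{\sqrt q}.$$
The assertion follows from (4.4). □

It remains to show that steep steps cannot make this much progress. Put
$$\Delta=q^{122}\sqrt R,\quad K=q^{124},\quad F=q^{123}\sqrt R,\quad e=\sqrt{KF},\quad\Gamma=\frac{Ke^2\sqrt R}{\varphi^2}=q^{449}R^{1/6}.$$
These numbers satisfy
$$\frac{Ke}\varphi=o(1),\qquad\frac R{\varphi^2}\le\Gamma=o(\eta\Delta),\qquad\frac{K\Gamma e^2}{\varphi^2}=q^{-102},\qquad\frac{\eta^2\Delta^3}R=qe^2.\tag{4.6}$$

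**Lemma 4.6.** *Assume that every step satisfies (W) or (E). Consider $J\le K$ consecutive regular steps of one stage, and renumber their iterates as $x_0,\dots,x_J$. Suppose that*
$$f(x_0)-f(x_J)\le F,\qquad\varepsilon_*\hat z_0^-=P_0,\qquad P_J\ge P_0+\Delta,\qquad P_J>P_{J-1}.$$
*Then none of these steps is steep.*

*Proof.* Suppose that one is steep. Lemma 2.2 gives $\|g_k-g_j\|\lesssim e$ for $0\le j,k\le J$, so $\|g_k\|\ge\varphi/3$ throughout. A combination $X=\sum_l\gamma_lg_l$ differs from a multiple of $g_j$ by $O(e\sum|\gamma_l|)$. Hence, for every $j$,
$$\|X\|\lesssim\frac{|\langle g_j,X\rangle|}\varphi+e\sum_l|\gamma_l|.\tag{4.7}$$

By Lemma 4.3, the weights and $\sigma$ are the same at all these iterates. There $f$ agrees in value and gradient with $\sigma(\Phi+\sum_{j\le i}(G_j+G_j'))$ plus a constant, where $i$ is the stage. Up to an affine function, the expression in parentheses is $\|x\|^2/(2R)+\psi_B(Ax)$. Here $A$ is linear with $\|A\|\lesssim1$, and $B$ is a product of half-lines, one for each cell, and of balls of radius $\varphi$ or $2\sqrt E$.

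Let $\Pi_k$ be the projection of $Ax_k$ onto $B$, and put $N_k=Ax_k-\Pi_k$. By (2.5),
$$\sigma^{-1}D(x_k,x_j)=\frac{\|x_k-x_j\|^2}{2R}+\frac12\|\Pi_k-\Pi_j\|^2+\langle\Pi_k-\Pi_j,N_k\rangle.\tag{4.8}$$
With (2.3) and the Cauchy–Schwarz inequality this gives
$$\sum_{k<J}\|s_k\|\lesssim e\sqrt R,\qquad\|\Pi_k-\Pi_j\|\lesssim e.\tag{4.9}$$
In a ball factor of radius $c$, the component of $N_k$ has norm $O(R/c)$, by (3.4).

*Step 1: the path is nearly a line.* By (2.4), $|\langle g_k,s_k\rangle|\lesssim e\|s_k\|$, so no $s_k$ is a nonzero multiple of $g_k$. If some $s_k$ vanished, or some $\beta_k$ with $1\le k<J$ vanished, then (3.1) would give $s_{J-1}=0$. This contradicts $P_J>P_{J-1}$, because $\hat z^-$ is determined by an untouched cell.

Choose $\ell_0\ne0$ and put
$$\ell_k=\beta_k\ell_{k-1},\qquad p_k=s_k/\ell_k,\qquad a_k=\alpha_k/\ell_k,\qquad S_k=\sum_{j<k}\ell_j.$$
Then $p_k=p_{k-1}-a_kg_k$ for $1\le k<J$, and
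$$x_k=x_0+S_kp_0-\sum_{1\le j<k}a_j(S_k-S_j)g_j.\tag{4.10}$$

By (2.4),
$$|a_k|\,\|g_k\|^2=|\langle g_k,p_{k-1}-p_k\rangle|\lesssim e(\|p_{k-1}\|+\|p_k\|).$$
Since $Ke/\varphi=o(1)$, all $\|p_k\|$ lie within a factor 2 of $\|p_0\|$. Together with (4.9) this gives
$$\sum_{1\le k<J}|a_k|\cdot\sum_{k<J}|\ell_k|\lesssim\Gamma.\tag{4.11}$$

Put $H=\eta(P_J-P_0)\ge\eta\Delta$. A *test cell* is a cell $(\varrho,\varepsilon_*)$ of the $i$th scalar bank with $0.4H\le\varrho-\eta P_0\le0.5H$. For a test cell, the sequence $\bar m_k=\varepsilon_*\eta z_k^--\varrho h_k$ is driven by $\bar m_k/R=O(1)$. The analogue of (4.10) for it reads $\bar m_k=\bar m_0+bS_k+O(\Gamma)$ for some $b$. We have $0.99H\le\bar m_J-\bar m_0\le1.01H$ and $\Gamma=o(H)$, so $S_J\ne0$.

Rescale $\ell_0$ so that $S_J=1$. This does not affect (4.11), which now also gives $\sum|a_k|\lesssim\Gamma$. For every test cell,
$$\bar m_k=\bar m_0+bS_k+o(H),\qquad-0.51H\le\bar m_0\le-0.39H,\qquad0.98H\le b\le1.02H.\tag{4.12}$$

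*Step 2: if $1/8\le S_j\le7/8$, then for all $k$,*
$$|\langle g_j,x_k-x_j\rangle|\lesssim\Gamma e^2(1+|S_k-S_j|).\tag{4.13}$$

Choose $k'\in\{0,J\}$ and $0\le\theta\le8|S_k-S_j|$ with $S_k-S_j+\theta(S_{k'}-S_j)=0$. Put
$$X=x_k-x_j+\theta(x_{k'}-x_j),\qquad Y=D(x_k,x_j)+\theta D(x_{k'},x_j).$$
By (4.10), $X$ is a combination of gradients whose coefficients have absolute sum $O((1+\theta)\Gamma)$. Also $|\langle g_j,X\rangle|\le Y+(1+\theta)F$. By (4.7) and (4.9), the vector $N=N_k+\theta N_{k'}-(1+\theta)N_j$ therefore satisfies
$$\|N\|\lesssim\|X\|+(1+\theta)e\lesssim Y/\varphi+(1+\theta)\Gamma e.$$

We estimate $\langle\Pi_k-\Pi_j,N_k\rangle+\theta\langle\Pi_{k'}-\Pi_j,N_{k'}\rangle$ in each factor of $B$.

- Consider a factor in which $N_j=0$. There $\langle N_k,N_{k'}\rangle\ge0$. For a half-line this is clear, and for a ball it holds because $e$ is much smaller than the radius. So $N_k$ and $\theta N_{k'}$ are no longer than $N$ in this factor. All these factors together contribute $O(e\|N\|)$.
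- In a half-line with $N_j\ne0$ we have $\Pi_j=0$, and the contribution is zero.
- In a ball of radius $c$ with $N_j\ne0$ we have $\|\Pi_j\|=c$. There $\langle\Pi_k-\Pi_j,N_k\rangle=\|\Pi_k-\Pi_j\|^2\|N_k\|/(2c)$, and likewise for $k'$. These factors contribute $O((1+\theta)e^2R/\varphi^2)$.

Thus (4.8) gives $Y\lesssim(1+\theta)\Gamma e^2+(e/\varphi)Y$. Absorbing the last term, we get $Y\lesssim(1+\theta)\Gamma e^2$. Since $|\langle g_j,x_k-x_j\rangle|\le Y+F$, this proves (4.13).

*Step 3: if $1/4\le S_j\le3/4$, then*
$$|a_j|\lesssim\Gamma e^2/\varphi^2.\tag{4.14}$$

It suffices to show $|\langle g_j,p_l\rangle|\lesssim\Gamma e^2$ for $l=j-1$ and $l=j$. If $|\ell_l|\ge1/8$, apply (4.13) to the other end of step $l$ and divide by $|\ell_l|$.

Otherwise $S_l$ and $S_{l+1}$ both lie in $[1/8,7/8]$. By (4.13), the inner products of $x_J-x_0$ with $g_l$ and $g_{l+1}$ are $O(\Gamma e^2)$. The vector $X=x_J-x_0-p_l$ is a combination of gradients whose coefficients have absolute sum $O(\Gamma)$. Put $\Sigma=|\langle g_l,p_l\rangle|+|\langle g_{l+1},p_l\rangle|$. By (2.4) and (4.7),
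$$\Sigma\lesssim|\langle y_l,p_l\rangle|\lesssim\Gamma e^2+e\|X\|\lesssim\Gamma e^2+(e/\varphi)\Sigma.$$
Hence $\Sigma\lesssim\Gamma e^2$.

*Step 4: the test cells run into their walls.* Let $m_k$ be the value of $\varepsilon_*w-t$ in a test cell at $x_k$. It is driven by $m_k/R+2(m_k)_+$. The cell is untouched at 1, so $m_0=\bar m_0$ and $m_1=\bar m_1$. Therefore
$$m_k-\bar m_k=-\sigma\sum_{1\le j<k}a_j(S_k-S_j)\Big(\frac{m_j-\bar m_j}R+2(m_j)_+\Big).\tag{4.15}$$

Let $k_1$ be the first index with $S_{k_1}\ge3/4$. We claim that
$$|m_k-\bar m_k|\le H(1+|S_k|)/100\qquad\text{for }k\le k_1.$$
Assume this for all $j<k$. By (4.12), $H(1+|S_j|)\lesssim H+|\bar m_j|\lesssim R$. So by (4.11) the terms of (4.15) with denominator $R$ sum to $O(\Gamma)=o(H)$.

If $S_j<1/4$, then (4.12) and the induction hypothesis give $m_j<0$. For the other $j<k$ we have $1/4\le S_j<3/4$, so $m_j\lesssim H$ and (4.14) applies. By (4.6), the terms with $(m_j)_+$ sum to $o(H)(1+|S_k|)$. This proves the claim.

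The claim and (4.12) give $m_{k_1}\ge H/6$, whereas $m_0<0$. There are at least $H/11$ test cells, in a bank of size $\eta R$. Hence
$$\|\Pi_{k_1}-\Pi_0\|^2\gtrsim\frac{H^3}{\eta R}\ge\frac{\eta^2\Delta^3}R=qe^2,$$
which contradicts (4.9). □

We can now prove the main result.

**Theorem 4.7.** *There is $\kappa_0=\kappa_0(b_1,b_2,b_3)$ with the following property. If $\kappa=L/\mu\ge\kappa_0$, there are a function $f\in\mathcal F_{\mu,L}$ of at most $\kappa^{3/2}$ variables and a point $x_0$ with $f(x_0)>f^*$, both depending only on $\mu$ and $L$, such that every admissible subspace sequence starting at $x_0$ satisfies*
$$f(x_k)-f^*\ge\tfrac45\big(f(x_0)-f^*\big)\qquad\text{for all }k\le\kappa^{0.5001}.$$

*Proof.* We first show that $k_*>T$ for the function of Section 3.2 when $q$ is large. Suppose that $k_*\le T$.

Assume that all steps satisfy (G). Then only $O(R/\varphi^2)$ indices have $\|g_k\|\ge\varphi/2$, so there are $O(q^{78}R^{1/6})$ steep steps. By (4.1), (4.3) and Hölder's inequality, their $d_k$ sum to $O((q^{274}R^{7/3})^{1/3})=o(R)$. This contradicts Lemma 4.5.

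Assume instead that each step satisfies (W) or (E). By (4.3), the regular steps with $d_k>\Delta$ have
$$\sum d_k\le\Delta^{-2}\sum d_k^3\lesssim\frac{R^2}{\eta^2\Delta^2}=o(R).\tag{4.16}$$
In each stage, cut the regular steps into consecutive pieces, ending a piece as soon as $P$ has grown in it by at least $\Delta$. Discard:

- the first piece and the unfinished last piece of each stage;
- the pieces with more than $K$ steps;
- the pieces in which $f$ decreases by more than $F$.

At most $2r+T/K+R/F=o(R/\Delta)$ pieces are discarded. Apart from the steps in (4.16), each has growth at most $2\Delta$, so their total growth is $o(R)$. Every remaining piece satisfies the hypotheses of Lemma 4.6 and therefore contains no steep step. This again contradicts Lemma 4.5.

Thus $k_*>T$. By Lemmas 3.2 and 4.2, for $k\le T$,
$$f(x_0)-f(x_k)\le R/25\le\tfrac15(f(x_0)-f^*).$$

Given $\kappa$, take the largest $q$ with $2L_0R\le\kappa$ and multiply $f$ by $L/L_0$. The resulting function lies in $\mathcal F_{\mu,L}$ and has the same admissible subspace sequences. Since $R\gtrsim\kappa$, we have $T=R^{1/2+1/6000}\ge\kappa^{0.5001}$ for large $\kappa$. □

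The optimal rate $O(1/N^2)$ for smooth convex functions is excluded as well.

**Corollary 4.8.** *For every $L>0$ and every sufficiently large $N$ there are a convex function with $L$-Lipschitz gradient and unique minimizer $x^*$, and a point $x_0\ne x^*$, such that every admissible subspace sequence starting at $x_0$ satisfies*
$$f(x_N)-f^*\ge L\|x_0-x^*\|^2N^{-1.9997}.$$

*Proof.* Apply Theorem 4.7 with $\kappa=N^{1/0.5001}$. Use $f(x_0)-f^*\ge\frac L{2\kappa}\|x_0-x^*\|^2$ and $1/0.5001<1.9997$. □

## 5 Concluding Remarks

Theorem 4.7 counts iterations and places no limit on the work done within an iteration. Better curvature estimates, restart tests or extra function evaluations therefore cannot give the accelerated rate, as long as the sequence remains an admissible subspace sequence. Since Euclidean space is a Riemannian manifold, the same holds for any Riemannian method that reduces there to such a sequence.

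The result has three limits. First, we have not optimized the exponent, and the exact complexity of the class is not determined. Second, the function has a Lipschitz gradient but is not twice differentiable, and the bound concerns the first constant-factor reduction of the gap. It says nothing about the local rate near a smooth minimizer. Third, nonmonotone methods and methods that satisfy only the Armijo condition are not covered.

## References

[1] S. Das Gupta, R.M. Freund, X.A. Sun and A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530.

[2] B. Goujaud, A. Taylor and A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.

[3] M.R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems, *J. Res. Nat. Bur. Standards* 49 (1952) 409–436.

[4] E. Hairer, C. Lubich and G. Wanner, Geometric numerical integration illustrated by the Störmer–Verlet method, *Acta Numer.* 12 (2003) 399–450.

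[5] W.W. Hager and H. Zhang, A survey of nonlinear conjugate gradient methods, *Pac. J. Optim.* 2 (2006) 35–58.

[6] Y. Jeong and Y. Hong, Silver rate is sharp for gradient descent, arXiv:2611.30100.

[7] I. Kuruzov, I. Dorofeev and A. Gasnikov, Forgetting matters: when subspace optimization accelerates without the strong convexity parameter, arXiv:2611.00727.

[8] J. Ma and Y. Chen, A lower bound for stepsize-based acceleration of gradient descent, arXiv:2608.10418.

[9] J. Ma and J. Zhang, A lower bound for the heavy-ball method on smooth convex functions, arXiv:2609.08656.

[10] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[11] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[12] C.-E. Tsai, I. Fatkhullin, L. Zhang and N. He, Lower bounds for anytime acceleration of gradient descent, arXiv:2607.02053.

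[13] H. Wei, A subspace method for optimization on Riemannian manifolds, *Pac. J. Optim.* 15 (2019) 279–294.

[14] Y. Yuan and J. Stoer, A subspace study on conjugate gradient algorithms, *Z. Angew. Math. Mech.* 75 (1995) 69–77.
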